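\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}

\title{Testing independence in high dimensions with data missing at random:\\ exact tests and a critical missingness rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of total independence of $d$ variables from $n$ records whose entries are missing at random (MAR). The mechanism is unknown and arbitrary, and no record needs to be complete. We show that, under independence, a hot-deck rule produces an exactly i.i.d.\ complete sample. Every complete-data test therefore yields a test of finite-sample level under MAR, for all $n$, $d$ and marginal distributions. One such test attains the complete-data minimax rate against Gaussian alternatives, also when $d\gg n$, if the column-wise missingness rates are below an explicit constant. At higher rates there is a phase transition. For weak Gaussian dependence between a response and independent covariates we locate it exactly, at the root $0.3177\ldots$ of $(1-\eps)^3=\eps$. Below this missingness rate a sample of size $n\gg d$ suffices, and above it every test needs a sample exponentially large in $d$. For data missing completely at random the critical rate is $1/2$.

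\medskip\noindent\textbf{Keywords:} total independence, non-monotone MAR, hot-deck imputation, minimax testing, phase transition
\end{abstract}

\section{Introduction}

When many variables are recorded on each unit, a basic first question is whether they are related at all. For complete data there are several tests of total independence that allow the dimension $d$ to exceed the sample size $n$ \cite{schott,leung,mao,yao}, and the detection boundary for Gaussian alternatives is of order $\sqrt{d/n}$ in Frobenius norm \cite{caima}.

Such data sets are seldom complete. If each variable is missing at even a small fixed rate, there is typically no complete record once $d$ is large. Let $X=(X_1,\dots,X_d)$ be the vector of interest, let $R_k$ be the indicator that $X_k$ is observed, and put $M_k=1-R_k$ and $q_k=ER_k$. We identify $R$ with the set of observed coordinates. The data are \emph{missing at random} (MAR) \cite{rubin,seaman} if
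\begin{equation}\label{eq:mar}
P(R=r\mid X=x)=\pi_r(x_r),\qquad\text{where }\pi_r\ge0\text{ and }\sum_{r\subseteq\{1,\dots,d\}}\pi_r(x_r)=1\text{ for all }x.
\end{equation}
They are \emph{missing completely at random} (MCAR) if each $\pi_r$ is constant. We observe $n$ independent copies of the record $O=(R,X_R)$ and wish to test
\[
H_0:\ X_1,\dots,X_d\text{ are mutually independent}.
\]
Neither the marginal distributions nor the functions $\pi_r$ are known.

Cupari\'c, Milo\v sevi\'c and Radojevi\'c \cite{cmr} adapted the Kendall-based test of \cite{leung,mao} to incomplete data. They proved asymptotic normality under MCAR with independent response indicators. Their test also performed well under one simulated MAR mechanism, and they left a theory for MAR as an open problem. The minimax covariance tests of \cite{butucea} and the available-case tests of \cite{romero} assume MCAR as well. For general non-monotone MAR, rates of density estimation are obtained in \cite{cherief,zou} under a positivity condition on the mechanism. Closest to our construction is the work of Morikawa, Kano and Sugasawa \cite{morikawa}. They use the fact that imputation from the \emph{true} conditional law preserves the law of $X$, and derive an asymptotic test for a parametric model of fixed dimension. We know of no earlier guarantee, for level or for power, that covers $H_0$ in high dimension under \eqref{eq:mar} without complete records.

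In this paper we prove three main results.
\begin{itemize}
\item \textbf{Level.} Under $H_0$, filling the empty cells of some records with the first observed values of the others gives an exactly i.i.d.\ sample from the law of $X$. This holds for every MAR mechanism (Theorem~\ref{thm:exact}). In contrast, the size of the test in \cite{cmr} can tend to one under MAR (Proposition~\ref{prop:fail}).
\item \textbf{Power.} Below an explicit missingness rate that does not depend on $d$, a test based on the filled records attains the complete-data minimax rate (Theorem~\ref{thm:rate}). For well-conditioned alternatives the permitted rate approaches $12.4\%$.
\item \textbf{A sharp threshold.} Let a response be observed with probability $q$ and its covariates be missing at rate $\eps$. If $q^3>\eps$, the same test detects weak Gaussian dependence between them under every MAR mechanism. If $q^3<\eps$, there is a MAR mechanism under which exponentially many records are needed (Theorem~\ref{thm:cube}). Under MCAR the boundary is $q=\eps$.
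\end{itemize}

Section~\ref{sec:tests} introduces the tests and states their level and power. Section~\ref{sec:critical} treats the critical missingness rate. Section~\ref{sec:conclusion} describes what remains open, and the longer proofs are in the Appendix.

\section{Test statistics}\label{sec:tests}

We write $\widehat\psi=E(\psi\mid O)$ for a random variable or vector $\psi$, and $X_{-k}$ for $X$ without its $k$th coordinate. Three immediate consequences of \eqref{eq:mar} are used throughout.
\begin{itemize}
\item[(M1)] Given $R=r$ and $X_r$, the missing coordinates have their ordinary conditional law given $X_r$.
\item[(M2)] For any function $h$, $E(M_kh(R)\mid X=x)=\sum_{r\not\ni k}h(r)\pi_r(x_r)$ does not depend on $x_k$. In particular, $R_k$ and $X_k$ are independent given $X_{-k}$.
\item[(M3)] If a block $X_B$ is independent of the other coordinates, then $(X_B,R\cap B)$ satisfies \eqref{eq:mar}.
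\end{itemize}

\subsection{Pairwise approach}

Let $f_k(i,j)=\sgn(X_{ik}-X_{jk})R_{ik}R_{jk}$, and let $U_{kl}$ be the average of $f_k(i_1,i_2)f_l(i_1,i_2)f_k(i_3,i_4)f_l(i_3,i_4)$ over distinct indices. The test of \cite{cmr} divides $\sum_{k\ne l}U_{kl}$ by an estimate of its MCAR standard deviation, which is $O(d/n)$, and compares the ratio with a normal quantile. The MCAR assumption cannot be relaxed, even if all the other assumptions of \cite{cmr} are kept.

\begin{proposition}\label{prop:fail}
Let $0<\eps\le1/3$ and $X\sim\cN(0,I_d)$ with $d=d_n$ even. There is a MAR mechanism with mutually independent response indicators and $q_k=1-\eps$ under which this test rejects with probability tending to one as $n\to\infty$.
\end{proposition}

\begin{proof}
Put $q=1-\eps$. Split the coordinates into blocks of two, and use independently in each block the mechanism
\[
\pi_\emptyset=\eps^2,\qquad \pi_{\{k\}}=\eps q(1+\sgn x_k)\quad(k=1,2),\qquad \pi_{\{1,2\}}=q^2-\eps q(\sgn x_1+\sgn x_2).
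\]
The indicators have the stated law. Since $E[\sgn(X_{1k}-X_{2k})\sgn X_{1k}]=1/2$, we get $Ef_1(1,2)f_2(1,2)=-(\eps q)^2/2$, and so $EU_{12}=(\eps q)^4/4$.

If $k$ and $l$ lie in different blocks, then $U_{kl}$ has mean zero given either block. These two columns are MCAR with independent indicators, so $EU_{kl}^2=O(n^{-2})$ by the variance formula of \cite{cmr}. Hence $\sum_{k\neq l}U_{kl}$ has mean $d(\eps q)^4/4$ and variance $O(d/n+d^2/n^2)$, and the standardized statistic diverges.
\end{proof}

\subsection{Donor approach}

Call the first $n_1$ records \emph{recipients} and the others \emph{donors}. For each column $k$, let $W_{1k},W_{2k},\dots$ be the observed donor values, listed in the order of the records. An \emph{assignment} gives each empty recipient cell $(i,k)$ an index $j(i,k)\geq1$, with no index repeated within a column. It may depend on the observed recipient data and on independent randomization. We put $W_{j(i,k),k}$ in the cell and denote the filled records by $Y_1,\dots,Y_{n_1}$. The completion \emph{fails} if a requested value does not exist.

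This is a hot-deck imputation \cite{andridge} without any matching. Which donor supplies $W_{jk}$ depends on the values in other columns, so one would expect the rule to create dependence. It creates none.

\begin{theorem}\label{thm:exact}
Assume $H_0$ and \eqref{eq:mar}. On an extension of the probability space there are i.i.d.\ copies $Y_1^*,\dots,Y_{n_1}^*$ of $X$ that coincide with $Y_1,\dots,Y_{n_1}$ unless the completion fails.

Consequently, let a complete-data test reject with probability $\alpha$ under the law of $X$. Apply it to $Y_1,\dots,Y_{n_1}$, and accept if the completion fails. Then the rejection probability lies between $\alpha-P(\text{failure})$ and $\alpha$.
\end{theorem}

\begin{proof}
Let $\mu$ be the law of an infinite array $A=(A_{jk})_{j\ge1,\,k\le d}$ with independent entries, where $A_{jk}$ is distributed as $X_k$. Define $(r,x_r)\oplus A$ by moving each column $k\in r$ down one place and putting $x_k$ on top.

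Let $A\sim\mu$ be independent of the data. For a fixed set $r$, the array $(r,X_r)\oplus A$ has law $\mu$ by $H_0$, and its first row agrees with $X$ on $r$. Thus, for bounded measurable $\psi$,
\[
E\psi(O\oplus A)=\sum_rE\bigl[\pi_r(X_r)\,\psi((r,X_r)\oplus A)\bigr]=\int\psi(B)\sum_r\pi_r\bigl((B_{1k})_{k\in r}\bigr)\,\mu(dB)=\int\psi\,d\mu .
\]
By induction, $W^*=O_{n_1+1}\oplus(\cdots\oplus(O_n\oplus A))$ has law $\mu$. It is independent of the recipients and the assignment, and its $k$th column begins with $W_{1k},W_{2k},\dots$.

Define $Y^*$ by filling the cells from $W^*$. Given the observed recipient data and the assignment, the inserted values are independent and have the marginal laws of $X$. By (M1) this is also the conditional law of the true missing values. So $Y^*$ has the law of the complete recipient sample.
\end{proof}

If the coordinates are revealed one at a time, $W^*$ is the familiar stack representation of adaptive sampling \cite{wilson}, \cite[Section 4.6]{lattimore}. General MAR mechanisms can be viewed as stopping sets \cite{farewell}, but they need not be sequential \cite{robinsgill}. The proof above uses only the normalization in \eqref{eq:mar}.

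Little of the sample has to be lost. If the donor values are used in order, the completion succeeds whenever every column has at least $n_1$ observed entries in total. If $n_1\le(\min_kq_k-\eta)n$, the failure probability is at most $de^{-2n\eta^2}$. Up to this error, the Kendall statistic of \cite{leung,mao} has its complete-data null distribution.

For the study of power we fix one test. Let $q_{\min}>0$ be a constant lower bound on the $q_k$, and let $m=\lfloor q_{\min}n/16\rfloor$.
\begin{enumerate}
\item Split the sample into two halves of size $\lfloor n/2\rfloor$. In each half take $2m$ recipients and use the other records as donors. Let $j(i,k)=\sigma_k(i)$, where the $\sigma_k$ are independent uniform permutations of $\{1,\dots,2m\}$, drawn separately for the two halves. Accept if a completion fails.
\item In the first half form $D_i=Y_{2i}-Y_{2i-1}$ and $S=m^{-1}\sum_{i\le m}D_iD_i^\top$. Form $D_i'$ and $S'$ in the second half, and put
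\[
T=\sum_{k\ne l}S_{kl}S'_{kl}.
\]
\item Let $T^\pm$ be the value of $T$ after all the entries $D_{ik}$ and $D'_{ik}$ are multiplied by independent random signs. Reject if $P(T^\pm\ge T\mid D,D')\le\alpha$.
\end{enumerate}
We call this the \emph{donor test}. Under $H_0$ the differences formed from $Y^*$ have independent symmetric entries. Its level is therefore at most $\alpha$ for all $n$ and $d$, all marginals and all MAR mechanisms, even if $q_{\min}$ is chosen wrongly.

\subsection{Asymptotic properties}

Under an alternative the filled records do not have the law of $X$, and the mechanism can work against the test. For $X\sim\cN(\mu,\Sigma)$ and $\Omega=\Sigma^{-1}$, we measure dependence by
\[
J=\sum_{k=1}^d(\Sigma_{kk}\Omega_{kk}-1)=\sum_{j=1}^d\frac{(\lambda_j-1)^2}{\lambda_j},
\]
where the $\lambda_j$ are the eigenvalues of the correlation matrix. Then $J/2$ is the sum of the two Kullback--Leibler divergences between the law of $X$ and the product of its marginals. If the $\lambda_j$ are bounded away from $0$ and $\infty$, $J$ is of the order of the sum of all squared pairwise correlations.

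For $\kappa,L>1$, let $\mathcal G(\kappa,L)$ be the class of Gaussian laws with
\[
\Sigma_{kk}\le L\ \text{ and }\ \Omega_{kk}\le L\ \text{ for all }k,\qquad \Omega\preceq\kappa\diag(\Omega).
\]
The mean and the largest eigenvalue of $\Sigma$ are unrestricted. A correlation matrix with smallest eigenvalue at least $1/\kappa$ gives a law in $\mathcal G(\kappa,\kappa)$. Positive equicorrelation of any strength satisfies the last condition with $\kappa=d/(d-1)$. Finally, for a standard normal variable $N$ put
\[
\Gamma(\eps)=E\bigl[N^2\one\{|N|>z\}\bigr],\qquad\text{where }P(|N|>z)=\eps .
\]

\begin{theorem}\label{thm:rate}
Fix $\alpha\in(0,1)$, $\kappa,L>1$ and $\gamma<2$. Let $n\to\infty$ with $d\le n^\gamma$, and consider the alternatives in $\mathcal G(\kappa,L)$ with $J\ge\rho_n$.
\begin{itemize}
\item[(i)] If $n\rho_n/d\to\infty$, the power of the donor test with $q_{\min}=1/2$ tends to one. The convergence is uniform over these alternatives and over all MAR mechanisms that satisfy, for a fixed $\eps$, either
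\begin{itemize}
\item[(a)] $P(R_k=0)\le\eps$ for all $k$, where $(1+\kappa)\Gamma(\eps)<1$; or
\item[(b)] $P(R_k=0\mid X)\le\eps$ almost surely for all $k$, where $(1+\kappa)\eps<1$.
\end{itemize}
\item[(ii)] If $n\rho_n/d\to0$ and $d\to\infty$, every test of level $\alpha$ has worst-case power at most $\alpha+o(1)$, even with complete data.
\end{itemize}
\end{theorem}

Part (ii) is a version of the lower bound of \cite{caima}, included because $J$ is a different distance and $d/n$ may be unbounded. As $\kappa\downarrow1$, condition (b) permits every $\eps<1/2$. This is best possible, since at $\eps=1/2$ two halves of the variables may never be seen together. Condition (a) constrains only the rates that can be read off the data. As $\kappa\downarrow1$ it permits every $\eps<\Gamma^{-1}(1/2)\approx0.124$. The next section shows that this constant cannot be raised to $1/2$, whichever test is used.

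\section{The critical missingness rate}\label{sec:critical}

A small example, in the spirit of the non-sequential mechanisms of \cite{robinsgill}, shows how dependence can be hidden. Let $X_1,X_2,X_3,N$ be independent standard normal variables, and let $X_0=\sum_{l=1}^3\sgn X_l+\sigma N$. Observe the pattern $\{0,k,l\}$ with probability $\frac12\one\{X_kX_l<0\}$, and the pattern $\{1,2,3\}$ with the remaining probability. This mechanism is MAR, and each variable is missing with probability $1/4$. Whenever $X_0$ is seen, the two observed signs cancel. The data therefore have exactly the law that they would have if $X_0$ were independent of the rest and distributed as $\pm1+\sigma N$.

For Gaussian data we can say precisely how much missingness this requires. A \emph{hub} of strength $\theta\in(0,1)$ consists of independent standard normal \emph{leaves} $X_1,\dots,X_p$ and a \emph{center}
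\[
X_0=\theta\sum_{l=1}^pa_lX_l+\sqrt{1-\theta^2}\,N,\qquad\sum_{l=1}^pa_l^2=1,
\]
with $N$ independent of the leaves. Let $\mathcal H(\theta_0)$ be the class of laws on $\mathbb R^d$ that are, up to a shift and a reordering of coordinates, products of hubs of strength at most $\theta_0$ and of single standard normal coordinates. The test is not told the blocks, the centers or the weights. A hub contributes $2\theta^2/(1-\theta^2)$ to $J$. A MAR mechanism is \emph{$(q,\eps)$-admissible} for such a law if each center is observed with probability at least $q$, and each other coordinate is missing with probability at most $\eps$.

\begin{theorem}\label{thm:cube}
Let $q,\eps\in(0,1)$.
\begin{itemize}
\item[(i)] If $q^3>\eps$, there is $\theta_0>0$ with the following property. Let $n\to\infty$ with $d\le n^\gamma$ for a fixed $\gamma<2$, and let $n\rho_n/d\to\infty$. Then the power of the donor test with $q_{\min}=\min(q,1-\eps)$ tends to one, uniformly over the laws in $\mathcal H(\theta_0)$ with $J\ge\rho_n$ and over all $(q,\eps)$-admissible mechanisms.
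\item[(ii)] If $q^3<\eps$, there are $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, and consider the hub with $a_l=p^{-1/2}$ and any strength $\theta\in(0,1)$. There are a $(q,\eps)$-admissible mechanism and a Gaussian law with independent coordinates such that the two resulting laws of $O$ are within total variation distance $e^{-cp}$. The law of $R$ is the same in both cases.
\end{itemize}
\end{theorem}

The cube has a simple explanation. Suppose that the center is seen with probability $q$, and that on those records a fraction $s$ of the leaves is missing and the observed leaves sum to zero. The standardized sum of all the leaves is then $\cN(0,s)$ on those records, and $\cN(0,1)$ overall. Comparing the densities at zero gives $q\le\sqrt s$. So the leaves are missing at rate at least $qs\ge q^3$. The proof shows that this scheme can be realized with exponentially small error, and that no other scheme hides a weak hub more cheaply.

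\begin{corollary}\label{cor:critical}
Let $\eps_*=0.3177\ldots$ (rounded) solve $(1-\eps_*)^3=\eps_*$, and consider all MAR mechanisms with column-wise missingness rates at most $\eps$.

If $\eps<\eps_*$, the donor test detects $J\gg d/n$ in $\mathcal H(\theta_0)$, in the sense of Theorem~\ref{thm:cube}(i).

If $\eps>\eps_*$ and $\theta\in(0,1)$, there is $c>0$ such that, as $n,d\to\infty$, every test of level $\alpha$ has worst-case power at most $\alpha+o(1)$
\begin{itemize}
\item[(a)] against a single hub of strength $\theta$, if $n\le e^{cd}$;
\item[(b)] against the laws in $\mathcal H(\theta)$ with $J\ge cd/\log(nd)$, if $d/\log n\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $q=1-\eps$ in Theorem~\ref{thm:cube}, and use the subadditivity of total variation over independent records and blocks. For (a) take $p=d-1$. For (b) take $\lfloor d/(p+1)\rfloor$ independent hubs with $p=\lceil C\log(nd)\rceil$ and $C$ large, and let the remaining coordinates be independent and always observed.
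\end{proof}

For small $\theta$ we have $\mathcal H(\theta)\subset\mathcal G(\kappa,L)$, and $J\le L^2d$ on the latter class. So on $\mathcal G(\kappa,L)$ the detection boundary moves from $d/n$ at low missingness rates to within a logarithmic factor of the largest possible order at rates above $\eps_*$.

This is not caused by a lack of jointly observed pairs. At $\eps=0.32$, every pair of variables is seen together with probability at least $0.36$. Under MCAR that is enough: the matrix $\Psi$ of the Appendix has entries $P(R_k=R_l=1)\Sigma_{kl}$, so Lemma~\ref{lem:power} gives the conclusion of Theorem~\ref{thm:cube}(i) whenever $q>\eps$. For $q\le\eps$, an MCAR mechanism can keep a center from ever being seen with its leaves. The critical rate under MCAR is therefore $1/2$.

\section{Conclusion}\label{sec:conclusion}

Total independence can be tested at a prescribed finite-sample level under every MAR mechanism, with no model for the mechanism and no complete records. What MAR can take away is power. Low missingness rates cost only a constant factor, while rates above $\eps_*$ can make the necessary sample size exponential in the dimension.

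The threshold is exact for weak hubs. For the whole class $\mathcal G(\kappa,L)$ with $\kappa\downarrow1$, we have only placed the largest harmless rate between $\Gamma^{-1}(1/2)\approx0.124$ and $\eps_*\approx0.318$, and hubs need not be the worst case. The power guarantees, unlike the level guarantee, are for Gaussian alternatives and $d\le n^\gamma$ with $\gamma<2$. The boundary case $q^3=\eps$ and an empirical study of finite-sample power are also left open.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{theorem}{0}

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $A^\circ$ for the matrix $A$ with its diagonal set to zero. The constants $c,C$ depend only on the fixed parameters. The donor test is invariant under shifts, so we take $EX=0$. Define
\[
\nu_k=E(X_k\mid R_k=1),\qquad Z_k=R_k(X_k-\nu_k),\qquad\Psi=EZZ^\top,\qquad t=\|\Psi^\circ\| .
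\]
Thus $EZ=0$, and $\Psi$ is the covariance matrix of a record imputed by the observed means. Put also $h_k=E(X_k\mid X_{-k})$ and $\xi=X-h=\diag(\Omega)^{-1}\Omega X$. By (M1) and (M2),
\begin{equation}\label{eq:basic}
M_k\widehat\xi_k=0,\qquad E[R_k(h_k-\nu_k)]=0 .
\end{equation}
We first show that $t$ governs the power, and then bound $t$ from below in the two settings.

\subsection{A criterion for consistency}

For a random vector or matrix $\zeta$, an independent copy $\zeta'$ and $p\in\{2,4\}$, put
\[
[\zeta]_p=\bigl(E\langle\zeta,\zeta'\rangle^p\bigr)^{1/(2p)}=\|E\zeta^{\otimes p}\|^{1/p}.
\]
H\"older's inequality gives $\|E\zeta_1\otimes\dots\otimes\zeta_p\|^2=E\prod_j\langle\zeta_j,\zeta_j'\rangle\le\prod_j[\zeta_j]_p^2$. Expanding $(\zeta_1+\zeta_2)^{\otimes p}$ then shows that $[\cdot]_p$ is a seminorm. It does not increase under conditional expectation, orthogonal projection or multiplication by an indicator, and $[\zeta]_2\le[\zeta]_4$. Moreover, $[\zeta]_2^2$ is the Frobenius norm of the nonnegative quadratic form $a\mapsto E\langle a,\zeta\rangle^2$. It is therefore monotone in this form, and $E\langle a,\zeta\rangle^2\le|a|^2[\zeta]_2^2$.

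\begin{lemma}\label{lem:power}
Consider a sequence of laws in $\mathcal G(\kappa,L)$ and of MAR mechanisms with $q_k\ge q_{\min}$. Let $n\to\infty$ with $d\le n^\gamma$, $\gamma<2$. If $J\le Ct^2$ and $d/n=o(t^2)$, the power of the donor test tends to one.
\end{lemma}

\begin{proof}
\emph{Step 1: one record.} We claim that
\begin{equation}\label{eq:Z4}
[Z]_4^8=o(n^2t^4).
\end{equation}
By \eqref{eq:basic}, $Z=\widehat\xi+U$ with $U_k=R_k(\widehat h_k-\nu_k)$. The vector $\xi$ is Gaussian with covariance at most $\kappa LI$, so $[\widehat\xi\,]_4^8\le[\xi]_4^8\le Cd^2=o(n^2t^4)$.

The vector $h$ is Gaussian with $E|h|^2=\sum_k(\Sigma_{kk}-1/\Omega_{kk})\le LJ$, and $|\nu|^2\le CJ$ by \eqref{eq:basic}. Hence $E|U|^p\le C_pJ^{p/2}$ for every $p\ge2$. Let $\Psi_U=EUU^\top$. Since $\Psi_{kk}\le L$, we have $\Psi_U\preceq2\Psi+2\kappa LI\preceq2\Psi^\circ+CI$. Taking the inner product with $\Psi_U$ gives $\|\Psi_U\|^2\le2t\|\Psi_U\|+CJ$. Therefore $E\langle U,U'\rangle^2=\|\Psi_U\|^2\le Ct^2$.

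Put $\eta=(2-\gamma)/4$ and choose $p$ with $\eta(p-4)\ge4$. Splitting at $|\langle U,U'\rangle|=Jn^\eta$ and using $J\le C\min(t^2,d)$, we obtain
\[
[U]_4^8\le CJ^2n^{2\eta}t^2+C_pJ^4n^{-\eta(p-4)}\le Ct^4(dn^{2\eta}+1)=o(n^2t^4).
\]
This proves \eqref{eq:Z4}.

\emph{Step 2: the donors.} Extend the donors of the first half to an infinite i.i.d.\ sequence. For fixed $k$ the $W_{jk}$ are i.i.d.\ with mean $\nu_k$. They are uniformly sub-Gaussian, since their density is at most $1/q_{\min}$ times that of $X_k$. Put $\delta_k=(2m)^{-1}\sum_{j\le2m}(W_{jk}-\nu_k)$. Let $\cE$ be the event that, for every $k$, the actual donors supply at least $2m$ values and
\[
\frac1{2m}\sum_{j\le2m}(W_{jk}-\nu_k)^2\le C,\qquad\delta_k^2\le\frac{C\log n}n .
\]
For large $C$, the Hoeffding and Bernstein inequalities and a union bound give $P(\cE)\to1$.

We can write $2m\delta_k=\sum_iI_{ik}Z_{ik}$, where the sum is over donors and $I_{ik}$ indicates that fewer than $2m$ values of column $k$ were observed before donor $i$. The $I_{ik}$ are predictable and $\sum_iEI_{ik}=2m/q_k$. Orthogonality of martingale increments gives $|E\delta_k\delta_l|\le C|\Psi_{kl}|/n$, and so
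\begin{equation}\label{eq:delta}
\sum_{k,l}(E\delta_k\delta_l)^2\le C(d+t^2)/n^2=o(t^2/n).
\end{equation}

Let $\Delta=\diag(\delta)$. On $\cE$, the average of $D_i$ over the permutations is
\[
\bar D_i=Z_{2i}-Z_{2i-1}+\Delta(M_{2i}-M_{2i-1}),
\]
where the subscripts now index recipients. Since $(d\log n/n)^4=o(d^2)$, \eqref{eq:Z4} yields
\begin{equation}\label{eq:D4}
[\bar D_1\one_\cE]_4^8=o(n^2t^4).
\end{equation}

\emph{Step 3: the matrix $S$.} We show that $\zeta=(S-2\Psi)^\circ\one_\cE$ satisfies $[\zeta]_2=o(t)$. Given the donors, the $\bar D_i$ are i.i.d.\ with second moment matrix $2\Psi_\delta$, where
\[
\Psi_\delta=\Psi+\Delta B+B^\top\Delta+\Delta Q\Delta,\qquad B=EMZ^\top,\qquad Q=\Cov(M).
\]
With $\bar S=m^{-1}\sum_i\bar D_i\bar D_i^\top$, write $S-2\Psi=2(\Psi_\delta-\Psi)+(\bar S-2\Psi_\delta)+(S-\bar S)$.

For the first term, the rows of $B$ satisfy $|B_k|^2\le\|\Psi\|_{\rm op}\le L+t$. By \eqref{eq:delta} and $1/n=o(t^2)$,
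\[
[\Delta B]_2^4=\sum_{k,l}|B_k|^2|B_l|^2(E\delta_k\delta_l)^2\le(L+t)^2\,o(t^2/n)=o(t^4).
\]
Next, $\langle\Delta Q\Delta,\Delta'Q\Delta'\rangle=\sum_{k,l}Q_{kl}^2\delta_k\delta_k'\delta_l\delta_l'$ is nonnegative by the Schur product theorem. Its mean is $o(t^2/n)$ by \eqref{eq:delta}, and on $\cE\cap\cE'$ it is at most $C(d\log n/n)^2$. Hence $[\Delta Q\Delta\one_\cE]_2^4\le o(t^4)\,d\log^2n/n^2=o(t^4)$.

Given the donors, the second term is an average of $m$ centered i.i.d.\ matrices. So \eqref{eq:D4} gives
\[
[(\bar S-2\Psi_\delta)\one_\cE]_2^4\le m^{-2}[\bar D_1\bar D_1^\top\one_\cE]_2^4=m^{-2}[\bar D_1\one_\cE]_4^8=o(t^4).
\]

For the third term, regard $D$ and $\bar D$ as $m\times d$ matrices and condition on all the data. The columns $\Xi_k$ of $D-\bar D$ are then independent and centered. A uniformly permuted vector $w\in\mathbb R^{2m}$ with sum zero has covariance at most $|w|^2I/(2m-1)$. Thus $\Cov(\Xi_k)\preceq CI$ on $\cE$. For a symmetric matrix $A$ with zero diagonal and columns $A_k$,
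\[
m\langle A,S-\bar S\rangle=2\sum_k\langle\Xi_k,\bar DA_k\rangle+2\sum_{k<l}A_{kl}\langle\Xi_k,\Xi_l\rangle,
\]
and the summands are conditionally orthogonal. With $\Phi=E\bar D_1\bar D_1^\top\one_\cE$, it follows that
\[
E\langle A,S-\bar S\rangle^2\one_\cE\le Cm^{-1}\langle A,(\Phi+I)A\rangle .
\]
The operator $A\mapsto(\Phi+I)A$ has squared Frobenius norm $d\|\Phi+I\|^2\le C(d^2+\|\Phi\|^4)$, and $\|\Phi\|^4\le[\bar D_1\one_\cE]_4^8$. By \eqref{eq:D4}, $[(S-\bar S)^\circ\one_\cE]_2^4=o(t^4)$.

\emph{Step 4: the test.} The second half provides an independent copy $(\zeta',\cE')$. On $\cE\cap\cE'$,
\[
T=\langle2\Psi^\circ+\zeta,\,2\Psi^\circ+\zeta'\rangle=4t^2+o_P(t^2).
\]
Distinct products of random signs are orthogonal, so
\[
E\bigl((T^\pm)^2\mid D,D'\bigr)=\frac4{m^4}\sum_{k<l}\sum_{i,j}D_{ik}^2D_{il}^2(D'_{jk})^2(D'_{jl})^2 .
\]
For $k\neq l$ the permutations $\sigma_k$ and $\sigma_l$ are independent, which gives $ED_{ik}^2D_{il}^2\one_\cE\le C$. The last display is therefore $O_P(d^2/n^2)=o_P(t^4)$. By Chebyshev's inequality the $p$-value tends to zero in probability.
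\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{lemma}\label{lem:signal}
Put $\beta=\Gamma(\eps)$ under condition (a) and $\beta=\eps$ under condition (b). For every law in $\mathcal G(\kappa,L)$,
\[
t\ge L^{-1}\bigl(1-(1+\kappa)\beta\bigr)\sqrt{J/\kappa}.
\]
\end{lemma}

\begin{proof}
Rescale the coordinates so that $\Omega_{kk}=1$. This leaves $J$ unchanged and multiplies $t$ by at most $L$. Put $H=I-\Omega$. Then $H$ has zero diagonal, $H\succeq-(\kappa-1)I$ and $h=HX$. Since $\Sigma\succeq I/\kappa$,
\[
J=\langle H,\Sigma\rangle=E|h|^2=\tr(H\Sigma H)\ge\|H\|^2/\kappa .
\]
Let $V_k=M_k(X_k-\nu_k)$ and $\Lambda_k=EV_kh_k$. As $\Psi=\Cov(X-V)$,
\begin{equation}\label{eq:HPsi}
\langle H,\Psi\rangle=J-2\sum_k\Lambda_k+\langle H,\Cov V\rangle .
\end{equation}
By (M2), $\Lambda_k=E[M_k(h_k-\nu_k)h_k]$. By \eqref{eq:basic}, $E[M_k(h_k-\nu_k)]=-\nu_k$. Consequently
\begin{equation}\label{eq:Lambda}
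\Lambda_k=\Var\bigl(M_k(h_k-\nu_k)\bigr)=Eh_k^2-E[R_k(h_k-\nu_k)^2].
\end{equation}

We claim that $\Lambda_k\le\beta Eh_k^2$. Under (b) this is immediate from \eqref{eq:Lambda}. Under (a) we may assume $h_k\ne0$. Let $N$ be the standardized $h_k$, and let $z$ be as in the definition of $\Gamma$. For any real $u$,
\[
E[R_k(N-u)^2]\ge z^2(1-\eps)-E\bigl(z^2-(N-u)^2\bigr)_+\ge z^2(1-\eps)-E(z^2-N^2)_+=1-\Gamma(\eps).
\]
The second inequality holds because an interval of given length has the largest normal probability when it is centered. This proves the claim.

Now $\Cov V=\Cov\widehat V+E\Cov(X\mid O)$. By (M1), $\Cov(X\mid O)$ is the inverse of the submatrix $\Omega_{MM}$ of missing coordinates, padded with zeros. Since $\Omega_{MM}$ has unit diagonal,
\[
\langle H,\Cov(X\mid O)\rangle=\tr(\Omega_{MM}^{-1}-I)\ge0 .
\]
By \eqref{eq:basic}, $\widehat V_k=E(M_k(h_k-\nu_k)\mid O)$, so $\Var\widehat V_k\le\Lambda_k$ by \eqref{eq:Lambda}. Hence $\langle H,\Cov V\rangle\ge-(\kappa-1)\sum_k\Lambda_k$. Inserting this in \eqref{eq:HPsi} gives $\|H\|\,t\ge\langle H,\Psi\rangle\ge(1-(1+\kappa)\beta)J$.
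\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Part (i) follows by applying Lemmas~\ref{lem:power} and~\ref{lem:signal} to an arbitrary sequence of alternatives and mechanisms.

For (ii), let $p=\lfloor d/2\rfloor$ and $\theta^2=4\rho_n/d$, so that $n\theta^2\to0$. Draw a $p\times p$ matrix $A$ with independent $\cN(0,1/p)$ entries. Given $A$, let $X^{(1)}\sim\cN(0,I_p)$, and let $X^{(2)}$ be $\cN(\theta AX^{(1)},(1-\theta^2)I_p)$ given $X^{(1)}$. If $d$ is odd, add an independent standard normal coordinate. With probability tending to one, $\|A\|_{\rm op}\le3$ and $\|A\|^2\ge d/4$. For large $n$ the law of $X$ then belongs to $\mathcal G(\kappa,L)$, and the coordinates of $X^{(2)}$ alone contribute $\theta^2\|A\|^2/(1-\theta^2)\ge\rho_n$ to $J$.

Let $\mathbb X$ be the $n\times p$ data matrix of $X^{(1)}$, and put $B=\mathbb X\mathbb X^\top/p-I_n$. After averaging over $A$, the $p$ data columns of $X^{(2)}$ are i.i.d.\ $\cN(0,I_n+\theta^2B)$ given $\mathbb X$. Since $y-\log(1+y)\le y^2$ for $y\ge-1/2$, the Kullback--Leibler divergence of this mixture from the law of a standard normal sample is at most
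\[
\tfrac12p\theta^4E\|B\|^2=\tfrac12\theta^4n(n+1)\to0 .
\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}(i)}

\begin{lemma}\label{lem:hub}
If $q^3>\eps$, there are $c,\theta_0>0$ such that $t\ge c\theta$ for every single hub of strength $\theta\le\theta_0$ and every $(q,\eps)$-admissible mechanism.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of hubs and mechanisms with $\theta\to0$ and $t/\theta\to0$. All limits below are along this sequence. In this proof $E_\theta$ denotes expectation under the hub, to which $\nu$, $\Psi$ and $q_k$ refer. The symbol $E$ denotes expectation under $\cN(0,I)$ with the same functions $\pi_r$.

\emph{Step 1: the score is nearly a combination of location scores.} Put
\[
G=\sum_{l\ge1}a_lX_l,\qquad\widetilde X_k=R_kX_k,\qquad b=\sum_{l\ge1}a_l\widetilde X_l .
\]
Mehler's expansion of the joint density of $(X_0,G)$ gives, for any function $\psi$ of $(X,R)$,
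\begin{equation}\label{eq:mehler}
E_\theta\psi=E\psi+\theta E[\psi X_0G]+O\bigl(\theta^2(E\psi^2)^{1/2}\bigr).
\end{equation}
In particular $\bar q_k:=ER_k=q_k+O(\theta)$, uniformly in $k$. By (M1), $E(X_kX_l\mid O)=\widetilde X_k\widetilde X_l$ for $k\ne l$, and so $E(X_0G\mid O)=\widetilde X_0b$. Together with (M2), this shows that under $E$ the $\widetilde X_k$ are centered and orthogonal, with variances $\bar q_k$. Let
\[
g=\widetilde X_0b-\sum_{k\ge0}c_k\widetilde X_k,\qquad c_k=E[\widetilde X_kX_0G]/\bar q_k,
\]
be the residual of the projection of $\widetilde X_0b$ on their span. Then $\sum_k\bar q_kc_k^2\le1$, and (M2) gives
\begin{equation}\label{eq:c}
\bar q_0c_0=E[R_0b],\qquad c_l=a_lu_l\quad\text{with}\quad u_l=E[R_l\widetilde X_0]/\bar q_l\qquad(l\ge1).
\end{equation}
The $u_l$ are uniformly bounded.

Applying \eqref{eq:mehler} to linear combinations of the $\widetilde X_k$ gives $\sum_k(\nu_k-\theta c_k)^2=O(\theta^4)$. Also $|\sum_la_ly_lR_l|\le|y|$ for any vector $y$. Hence, by \eqref{eq:mehler} and \eqref{eq:c},
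\begin{align*}
\sum_{l\ge1}a_l\Psi_{0l}&=E_\theta\Bigl[(\widetilde X_0-\nu_0R_0)\Bigl(b-\sum_{l\ge1}a_l\nu_lR_l\Bigr)\Bigr]\\
&=\theta\Bigl(E(\widetilde X_0b)^2-\sum_{k\ge0}\bar q_kc_k^2\Bigr)+O(\theta^2)=\theta Eg^2+O(\theta^2).
\end{align*}
The left side is at most $t$. Therefore $Eg^2\to0$.

\emph{Step 2: the location scores of the leaves do not contribute.} Let $w_l(x)=E(R_0M_l\mid X_0=x)\in[0,1]$. For $j,l\ge1$, (M2) gives
\[
E(R_0\widetilde X_jX_l\mid X_0=x)=E[R_0X_jX_l]-\one\{j=l\}w_l(x),\qquad E(R_0X_l\mid X_0=x)=E[R_0X_l].
\]
On $\{R_0=1\}$ we have $g=\sum_{j\ge1}a_j(X_0-u_j)\widetilde X_j-c_0X_0$. So $E(R_0gX_l\mid X_0=x)$ is an affine function of $x$ minus $a_l(x-u_l)w_l(x)$. Let $e_l$ be the distance of $(x-u_l)w_l(x)$ from the affine functions in $L^2(\cN(0,1))$. Bessel's inequality, applied conditionally on $X_0$, gives
\[
\sum_{l\ge1}a_l^2e_l^2\le Eg^2\to0 .
\]

For each $\eta>0$ there is $\eta'>0$ such that $e_l\le\eta'$ implies $|u_l|\le\eta$. To see this, note that $\bar q_lu_l=-E[X_0w_l(X_0)]$. If no such $\eta'$ existed, weak compactness would give a number $u$ and a function $0\le w\le1$ such that $E[X_0w(X_0)]\ne0$ and $(x-u)w(x)$ is affine. Then $w(x)=k_1+k_2/(x-u)$ almost everywhere, for constants $k_1,k_2$. Boundedness forces $k_2=0$, so $E[X_0w(X_0)]=0$, a contradiction.

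It follows that $\sum_{l\ge1}c_l^2=\sum_{l\geq1}a_l^2u_l^2\le\eta^2+CEg^2/\eta'^2$, and hence $\sum_{l\ge1}c_l^2\to0$. Thus $X_0R_0(b-c_0)\to0$ in $L^2$. Since $X_0$ is standard normal,
\begin{equation}\label{eq:balanced}
R_0(b-c_0)\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: the cube.} Put $s=\sum_{l\geq1}a_l^2M_l$, so that $Es\le\eps+o(1)$. By (M1), $G$ is $\cN(b,s)$ given $O$. Let $\phi_v$ be the density of $\cN(0,v)$. For fixed $v>0$,
\[
E\phi_{s+v}(b-c_0)=E\phi_v(G-c_0)=\phi_{1+v}(c_0)\le(2\pi)^{-1/2}.
\]
With \eqref{eq:balanced}, this yields $E[R_0(s+v)^{-1/2}]\le1+o(1)$. By H\"older's inequality,
\[
(ER_0)^3\le\bigl(E[R_0(s+v)^{-1/2}]\bigr)^2\,E(s+v)\le\eps+v+o(1).
\]
So $q^3\le\eps+v$ for every $v>0$, contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}(i)]
We may take $\theta_0\le1/2$, so that $\mathcal H(\theta_0)\subset\mathcal G(2,2)$. By (M3), Lemma~\ref{lem:hub} applies to each hub separately. Summing over the hubs gives $t^2\ge cJ$, and Lemma~\ref{lem:power} applies.
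\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}(ii)}

We reveal the center only together with a set of leaves whose sum is exponentially close to zero. The difficulty is that the probabilities of these patterns must sum to at most one at \emph{every} $x$, while each of them may depend only on its own observed leaves.

Choose $s\in(q^2,\eps^{2/3})$ and $\eta\in(0,1/4)$ with $(1-4\eta)\sqrt s>q$. Put $k=\lceil(1-s)p\rceil$, $\tau=k/p$ and $v=\tau(1-\tau)$. Let $K$ be the probability density proportional to $(\sin(y/4)/y)^4$. It is bounded, it has a finite first moment, and its Fourier transform vanishes outside $[-1,1]$. Let $w=e^{-c_1p}$, where $c_1>0$ is a small constant fixed below, and put
\[
K_w(y)=K(y/w)/w,\qquad\mathcal Q=[-\pi,\pi]\times[-1/w,1/w].
\]

For $\omega\in[-\pi,\pi]\times\mathbb R$ let
\[
F(\omega)=E[1-\cos(\omega_1+\omega_2N)]=1-e^{-\omega_2^2/2}\cos\omega_1 .
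\]
Then $F(\omega)\ge c\min(1,|\omega|^2)$, and $F(\omega)\sim|\omega|^2/2$ at the origin. For $\omega\neq0$ the ratio $(1-\cos(\omega_1+\omega_2y))/F(\omega)$ is at most $C(1+y^2)$. So there is a constant $B$ such that
\[
f_\omega(y)=\min\Bigl\{B,\frac{1-\cos(\omega_1+\omega_2y)}{F(\omega)}\Bigr\}\qquad\text{satisfies}\qquad Ef_\omega(N)\ge1-\eta\quad\text{for all }\omega\ne0 .
\]
We use Hoeffding's inequality, which holds both for independent sampling and for sampling without replacement \cite{hoeffding}. It says that an average of $k$ values in $[0,B]$ deviates from its mean by $\eta$ or more in a given direction with probability at most $e^{-c_2p}$, where $c_2=2(1-s)\eta^2/B^2$. We require $c_1\le c_2/4$.

For a set $r$ of $k$ leaves, call $x_r$ \emph{regular} if the set
\[
A(x_r)=\Bigl\{\omega\in\mathcal Q:\ \frac1k\sum_{l\in r}f_\omega(x_l)<1-2\eta\Bigr\}
\]
has area at most $p^{-2}$. Define
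\[
g(x)=\binom pk^{-1}\sum_{|r|=k}K_w\Bigl(\sum_{l\in r}x_l\Bigr)\one\{x_r\text{ is regular}\},\qquad x\in\mathbb R^p .
\]

\begin{lemma}\label{lem:fourier}
If $c_1$ is small enough, then as $p\to\infty$,
\[
\sup_{x\in\mathbb R^p}g(x)\le\frac{1+o(1)}{(1-3\eta)\sqrt{2\pi pv}},\qquad Eg(X_1,\dots,X_p)=\frac{1+o(1)}{\sqrt{2\pi k}} .
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $A^*$ be the set of $\omega\in\mathcal Q$ with $p^{-1}\sum_{l\le p}f_\omega(x_l)<1-3\eta$.

Suppose first that $A^*$ has area greater than $2p^{-2}$. For a uniformly random $r$, each point of $A^*$ lies outside $A(x_r)$ with probability at most $e^{-c_2p}$. If $x_r$ is regular, at least half of $A^*$ lies outside $A(x_r)$. By Fubini's theorem and Markov's inequality, the proportion of regular $x_r$ is at most $2e^{-c_2p}$. Hence $g(x)\le Ce^{-c_2p}/w=o(p^{-1/2})$.

Suppose now that $A^*$ has area at most $2p^{-2}$. Let $\beta_1,\dots,\beta_p$ be independent Bernoulli$(\tau)$ variables. Drop the regularity indicator and apply Fourier inversion to $(\sum_l\beta_l,\sum_l\beta_lx_l)$. Since $|1-\tau+\tau e^{iy}|\le e^{-v(1-\cos y)}$,
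\begin{align*}
P\Bigl(\sum_l\beta_l=k\Bigr)g(x)&\le E\Bigl[\one\Bigl\{\sum_l\beta_l=k\Bigr\}K_w\Bigl(\sum_l\beta_lx_l\Bigr)\Bigr]\\
&\le\frac1{4\pi^2}\int_{\mathcal Q}\exp\Bigl(-v\sum_l\bigl(1-\cos(\omega_1+\omega_2x_l)\bigr)\Bigr)d\omega\\
&\le\frac1{4\pi^2}\Bigl(2p^{-2}+\int_{\mathcal Q}e^{-(1-3\eta)pvF(\omega)}d\omega\Bigr).
\end{align*}
The part of the last integral with $|\omega|>1$ is at most $4\pi e^{c_1p}e^{-cp}$, which is exponentially small if $c_1$ is small. By Laplace's method the rest is $(1+o(1))\,2\pi/((1-3\eta)pv)$. Since $P(\sum_l\beta_l=k)\sim(2\pi pv)^{-1/2}$, the first claim follows.

For Gaussian leaves, $EK_w(\sum_{l\in r}X_l)\sim(2\pi k)^{-1/2}$. By Fubini's theorem and Markov's inequality, $X_r$ is irregular with probability at most $4\pi p^2e^{-c_2p}/w$. The regularity indicator therefore changes the expectation by at most $Cp^2e^{-c_2p}/w^2=o(p^{-1/2})$.
\end{proof}

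\begin{proof}[Proof of Theorem~\ref{thm:cube}(ii)]
Let $\lambda=(1-4\eta)\sqrt{2\pi pv}$. By Lemma~\ref{lem:fourier}, $\lambda g\le1$ everywhere when $p$ is large. Hence
\[
\pi_{\{0\}\cup r}=\lambda\binom pk^{-1}K_w\Bigl(\sum_{l\in r}x_l\Bigr)\one\{x_r\text{ is regular}\}\quad(|r|=k),\qquad\pi_{\{1,\dots,p\}}=1-\lambda g(x_1,\dots,x_p)
\]
is a MAR mechanism, and it does not involve $x_0$. The center is observed with probability $\lambda Eg\to(1-4\eta)\sqrt s>q$. By symmetry, each leaf is missing with probability $(1-\tau)\lambda Eg\to(1-4\eta)s^{3/2}<\eps$. So the mechanism is $(q,\eps)$-admissible for large $p$.

Compare the hub with the law under which the leaves are unchanged and $X_0$ is an independent $\cN(0,1-\theta^2\tau)$ variable. The pattern and the observed leaves have the same joint law in both cases. Given the pattern $\{0\}\cup r$ and $X_r$, (M1) shows that the center has law
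\[
\cN\Bigl(\frac\theta{\sqrt p}\sum_{l\in r}X_l,\ 1-\theta^2\tau\Bigr)\qquad\text{or}\qquad\cN(0,\ 1-\theta^2\tau),
\]
respectively. These laws are within total variation distance $|\sum_{l\in r}X_l|/\sqrt{p(1-\tau)}$. The density of $\sum_{l\in r}X_l$ is at most $(2\pi k)^{-1/2}$, so the distance between the two laws of $O$ is at most
\[
\frac{\lambda}{\sqrt{p(1-\tau)}\sqrt{2\pi k}}\int|y|K_w(y)\,dy\le\frac{Cw}{\sqrt p}\le e^{-c_1p}
\]
for large $p$, uniformly in $\theta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{andridge} R.~R. Andridge and R.~J.~A. Little. A review of hot deck imputation for survey non-response. \emph{Int. Stat. Rev.} 78:40--64, 2010.
\bibitem{butucea} C. Butucea and R. Zgheib. Adaptive test for large covariance matrices with missing observations. arXiv:1602.04310, 2016.
\bibitem{caima} T.~T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19:2359--2388, 2013.
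\bibitem{cherief} B.-E. Ch\'erief-Abdellatif and J. N\"af. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449, 2026.
\bibitem{cmr} M. Cupari\'c, B. Milo\v sevi\'c and J. Radojevi\'c. Testing independence in the presence of missing data: high-dimensional case. arXiv:2604.22980, 2026.
\bibitem{farewell} D.~M. Farewell, R.~M. Daniel and S.~R. Seaman. Missing at random: a stochastic process perspective. \emph{Biometrika} 109:227--241, 2022.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{lattimore} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{leung} D. Leung and M. Drton. Testing independence in high dimensions with sums of rank correlations. \emph{Ann. Statist.} 46:280--307, 2018.
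\bibitem{mao} G. Mao. Testing independence in high dimensions using Kendall's tau. \emph{Comput. Statist. Data Anal.} 117:128--137, 2018.
\bibitem{morikawa} K. Morikawa, Y. Kano and S. Sugasawa. On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278, 2026.
\bibitem{robinsgill} J.~M. Robins and R.~D. Gill. Non-response models for the analysis of non-monotone ignorable missing data. \emph{Stat. Med.} 16:39--56, 1997.
\bibitem{romero} M. Romero-Madro\~nal, M.~D. Jim\'enez-Gamero and B. Milo\v sevi\'c. Hypothesis testing for estimable parameters with missing data: available cases or complete cases? arXiv:2611.14660, 2026.
\bibitem{rubin} D.~B. Rubin. Inference and missing data. \emph{Biometrika} 63:581--592, 1976.
\bibitem{schott} J.~R. Schott. Testing for complete independence in high dimensions. \emph{Biometrika} 92:951--956, 2005.
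\bibitem{seaman} S. Seaman, J. Galati, D. Jackson and J. Carlin. What is meant by ``missing at random''? \emph{Statist. Sci.} 28:257--268, 2013.
\bibitem{wilson} D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{Proc. 28th ACM Symposium on Theory of Computing}, 296--303, 1996.
\bibitem{yao} S. Yao, X. Zhang and X. Shao. Testing mutual independence in high dimension via distance covariance. \emph{J. R. Stat. Soc. B} 80:455--480, 2018.
\bibitem{zou} Y. Zou, H. Hu, G. Kremling and J. N\"af. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.
\end{thebibliography}

\end{document}
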